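# The Price of Blindness: Deconvolution with Unknown Error Distribution Simulates Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconvolution can be read as isotonic regression with hidden covariates. Shah and Song proposed this reading and conjectured that repeated measurements make deconvolution nearly as easy as regression. We determine exactly what hiding the covariates costs. Suppose that the signal distribution function is bi-Lipschitz on $[0,1]$ with Hölder smoothness $s>3/2$, and that the noise is symmetric with an unknown law. We show that
$$(1+o(1))\,\frac{n\log n}{s}$$
measurements are necessary and sufficient to reproduce, up to vanishing total variation, a Gaussian regression sample of size $n$ with known covariates and the same noise level. Every regression procedure therefore carries over to deconvolution. The optimal design follows a hyperbola, measuring the $j$-th unit about $n/j$ times up to a cap. Neither adaptive sampling nor knowing that the noise is Gaussian improves the constant. The threshold $3/2$ is sharp: below it, the overhead is polynomial. For squared error estimation, a logarithmic overhead suffices in every bi-Lipschitz model.

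## 1 Introduction

In deconvolution one observes $X+N$ and wants the distribution function $F$ of $X$. Writing $X=g(\theta)$, with $g=F^{-1}$ and $\theta$ uniform, turns the observation into $g(\theta)+N$. This is an isotonic regression whose covariate has been hidden. The two problems nevertheless behave very differently. Under Gaussian noise, regression has polynomial rates, whereas deconvolution has logarithmic rates even if the noise law is known [2].

Shah and Song [1] arrange the measurements in a matrix with one hidden covariate per column, a model that includes repeated measurements. They prove a logarithmic rate under unknown noise. They then conjecture that the problem is intrinsically much easier, and that a regression-type rate of the form $(\log n/n)^{2/3}$ is attainable. Behind this conjecture lies a basic question: *how many blind measurements are worth one measurement with a known covariate?*

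A rate of convergence answers this question for one loss function. We answer it for all decision problems at once, by finding the number of blind measurements needed to generate the regression data themselves. Every replicate is counted.

### 1.1 Our Contribution

Our main result is that the exchange rate is asymptotically $(\log n)/s$ when $s>3/2$.

- **Upper bound.** We observe essentially the matrix entries under the hyperbola $ij=n$, in the first $n^{1/s}$ rows. From them we build a synthetic regression sample, without knowing the noise law (Theorem 1).
- **Lower bound.** No sequential design does better, even under known Gaussian noise. An optimal design must divide its budget among column heights as the hyperbola does (Theorem 2).
- **Rough functions.** For $s<3/2$, simulation has a polynomial overhead (Theorem 3). The hyperbola still matches the minimax $L^2$ risk of regression on every subclass of the bi-Lipschitz class (Theorem 4).

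**Table 1.** Blind measurements needed to match a regression sample of size $n$.

| Goal | Model and design | Measurements | Result |
|---|---|---|---|
| Simulate the sample | $s>3/2$, best design | $(1+o(1))\,n\log n/s$ | Theorems 1, 2 |
| Simulate the sample | $s\ge1$, rectangular design | at least $n^{1+1/s-o(1)}$ | Proposition 1 |
| Simulate the sample | $1\le s<3/2$, any design | at least $n^{1/2+3/(4s)-o(1)}$ | Theorem 3 |
| Match the $L^2$ risk | any bi-Lipschitz model, hyperbola | $O(n\log n)$ | Theorem 4 |

### 1.2 Related Work

#### 1.2.1 Deconvolution

Delaigle, Hall and Meister [3] estimate a symmetric noise law from paired differences, as do [1] and we. Capitao-Miniconi, Gassiat and Lehéricy [4] treat essentially arbitrary noise with two replicates, where the minimax rate remains logarithmic. Our way of pooling columns of different heights adapts the weights of Delaigle and Meister [5].

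#### 1.2.2 Replication under a Budget

Vinayak et al. [6] obtain Wasserstein rates with equal replication, and the recent paper [7] studies unequal replication under a budget for the same loss. Particular functionals are treated in the literature on bandits [8] and nested simulation [9, 10, 11]. Each of these results fixes a loss or a functional. To our knowledge, no earlier result compares the replicated experiment with regression itself. We use the antithetic multilevel estimator of [9] to prove Theorem 4.

#### 1.2.3 Isotonic Regression and Comparison of Experiments

The conjecture in [1] was motivated by statistical seriation [12]. Rigollet and Weed [13] connect uncoupled isotonic regression to deconvolution and obtain logarithmic rates.

Regression and density estimation are asymptotically equivalent to white noise [14, 15]. We use the quantitative form of the second equivalence [16, 17], and Nussbaum's device of localizing around a pilot estimate. The proof of Theorem 3 is in the spirit of the nonequivalence arguments in [17, 18].

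## 2 Problem Setup

### 2.1 Model

Fix $s\ge1$, $L>1$, $\sigma>0$ and $K\ge3\sigma^4$. Constants $c,C>0$ may depend on these. Logarithms are natural, and $\|\cdot\|$ denotes the $L^2$ norm.

Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$, and let
$$Z(i,j)=g(\theta_j)+N(i,j),\qquad i,j\ge1 .$$
This is the repeated-measurement case of the model in [1]. The signal $X_j=g(\theta_j)$ has distribution function $F=g^{-1}$ and density $f$.

#### 2.1.1 Measurement Model

The $N(i,j)$ are i.i.d. and independent of the $\theta_j$. Their law is an unknown member of the class $\mathcal N$ of symmetric laws with variance at most $\sigma^2$ and fourth moment at most $K$. It need not have a density, and its characteristic function may vanish.

A *design with budget $T$* reveals at most $T$ entries, one at a time. Each choice may depend on earlier observations and on independent randomness. A *mask* is a design that reveals a fixed set of entries. The *height* of a column is the number of its revealed entries. The *hyperbolic mask* is
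$$\Omega_n=\{(i,j):ij\le n\},\qquad |\Omega_n|=n\log n+O(n).$$

#### 2.1.2 Regularity Assumptions

Let $\mathcal F_s$ be the set of distribution functions on $[0,1]$ that have a density $f$ and satisfy
$$1/L\le f\le L,\qquad \|F-\mathrm{id}\|_{C^s}\le L .$$
With $r=\lceil s\rceil-1$, the $C^s$ norm is the sum of the sup norms of the derivatives of order $0,\dots,r$ and the $(s-r)$-Hölder seminorm of the $r$-th derivative. Thus $\mathcal F_1$ is the bi-Lipschitz class of [1], with known support.

### 2.2 Problem Statement

Let $R_{n,F}$ be the law of the isotonic regression sample
$$Y_i=g(i/n)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent standard Gaussians. The *simulation error* of a design $\mathcal D$ is Le Cam's deficiency
$$\delta_n(\mathcal D)=\inf_S\ \sup_{F\in\mathcal F_s,\ \nu\in\mathcal N}\ \mathrm{TV}\big(\mathrm{Law}(S(\text{data})),\,R_{n,F}\big).$$
Here $\nu$ is the noise law and $S$ ranges over randomized maps. We write $\delta_n^\circ(\mathcal D)\le\delta_n(\mathcal D)$ for the same quantity when the noise is known to be Gaussian with variance $\sigma^2$.

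**Question 1.** What is the smallest budget that allows $\delta_n\to0$, and which design attains it?

**Question 2.** What budget suffices to match regression under the loss $\|\hat F-F\|^2$ used in [1]?

## 3 Algorithm

**Notation.** For $l\ge1$, put $\omega_l=\pi l$, $c_l(x)=\sqrt2\cos\omega_lx$ and $e_l(x)=\sqrt2\sin\omega_lx$. Let $H=F-\mathrm{id}$. Integration by parts gives
$$H_l:=\langle H,e_l\rangle=\mathbb E\,c_l(X)/\omega_l. \tag{1}$$
To *fold* a real number is to replace it by its distance to $2\mathbb Z$. Folding maps into $[0,1]$ and leaves each $c_l$ unchanged.

We write $\mathsf G(\mu,\tau)$ for the law of the white noise observation $\psi\mapsto\int\psi\mu+\int\psi\sqrt\tau\,dW$ on $[0,1]$, and call $\tau$ its *intensity*. Appendix E collects the facts about these observations that we need.

### 3.1 Warm-up: Why a Hyperbola

This subsection is only motivation. Take $F=\mathrm{id}$ and Gaussian noise. The folded mean of a column of height $m$ carries Fisher information $\omega_l^2e^{-\sigma^2\omega_l^2/m}$ about $H_l$. Per measurement, the column is useful only at frequencies of order $\sqrt m$. With heights $n/j$, the total information is
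$$\sum_{j\le n}\omega_l^2e^{-\sigma^2\omega_l^2j/n}\approx\frac n{\sigma^2}\qquad(1\ll\omega_l\ll\sqrt n).$$
This is the information in the regression sample, at every such frequency. Smoothness makes frequencies above $n^{1/(2s)}$ irrelevant, so only $n^{1/s}$ rows are needed. They contain about $n\log n/s$ entries.

### 3.2 Unknown Signal and Unknown Noise

Let $s>3/2$ and $\beta=\min(s-1,1)$. Fix $\epsilon\in(0,1)$ and set
$$n'=(1+\epsilon)n,\qquad \lambda=\lceil(\log n)^{1/5}\rceil,\qquad J=\lceil\lambda n^{1/(2s)}\rceil,\qquad D=\lambda J .$$

#### 3.2.1 The Mask

Define even heights by $m_1=2\lambda$ and $m_{k+1}=m_k+2\lceil m_k/(2\lambda)\rceil$. Let $k_*$ be the last index with $m_k\le\lambda D^2$. The mask consists of the following disjoint blocks of columns.

- For each $1\le k\le k_*$, a *main block* of $n_k=\lceil n'(1/m_k-1/m_{k+1})\rceil$ columns of height $m_k$.
- For each $1\le k\le k_*$, a *pilot block* of $\lceil n_k/\lambda\rceil$ columns of height $m_k$.
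- A *base block* of $n_0=\lambda n$ columns of height $m_0=2\lambda^3$.
- A *variance block* of $n$ columns of height $2$.

The main blocks form a staircase along the hyperbola. We call the other blocks *auxiliary*. Their total cost is $o(n\log n)$.

#### 3.2.2 Weights and Cutoffs

For $1\le k\le k_*$, put
$$w_k=\sigma^2n_k/n',\qquad \gamma_{kl}=\exp\big(-\sigma^2\omega_l^2/(2m_k)\big).$$
Let $\chi_l$ equal $0$ for $l\le\lambda$ and for $l\ge2D$, equal $1$ for $2\lambda\le l\le D$, and be linear in between. Let $P$ be the operator that multiplies the $l$-th sine coefficient by $1$ for $l\le D$ and by $\chi_l$ for $l>D$.

Let $\Pi$ be the orthogonal projection onto the space $\mathcal V$ of piecewise polynomials of degree at most $r$ on $J$ equal intervals. Put $A=(\Pi P|_{\mathcal V})^{-1}\Pi$. This operator removes the boundary bias of the sine series.

#### 3.2.3 The Simulator

**Algorithm 1.** If any step is undefined, return an arbitrary output.

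1. *Estimate the noise.* Let $\hat v$ be half the mean squared within-column difference in the variance block. Add independent centered Gaussian noise of variance $(\sigma^2-\hat v)_+$ to all other entries. Let $\hat\Phi(t)$ be the average of $\cos\big(t(Z(1,j)-Z(2,j))\big)$ over the base block. Put $\hat\phi_{kl}=\hat\Phi(\omega_l/m_k)^{m_k/2}$ for $0\le k\le k_*$.

2. *Make each main block Gaussian.* Fold the column means. From the $k$-th pilot block, form a histogram $\hat p_k$ with $\lceil n_k^{1/(2\beta+1)}\rceil$ equal bins, clipped to $[1/L,L]$. Apply the map of Fact 2 to the $k$-th main block, and call the result $G_k$. Put $V_k(\psi)=G_k(\psi\sqrt{\hat p_k})-\int\psi\hat p_k$.

3. *Pool the blocks.* For $\lambda\le l\le2D$, put
$$\hat M_l=\sum_{k=1}^{k_*}w_k\omega_l^2\gamma_{kl}\hat\phi_{kl},\qquad U_l=\frac1{\hat M_l}\sum_{k=1}^{k_*}w_k\omega_l\gamma_{kl}V_k(c_l).$$
For $l\le2\lambda$, let $\check H_l$ be the average of $c_l$ over the column means of the base block, divided by $\omega_l\hat\phi_{0l}$. Put
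$$\tilde H=\sum_l\chi_lU_le_l+\sum_{l\le2\lambda}(1-\chi_l)\check H_le_l,\qquad \hat F=\mathrm{id}+A\tilde H .$$

4. *Pass from $F$ to $g$.* Compute the covariance that $\hat F$ would have if the $V_k$ were independent with intensities $\hat p_k/n_k$. Using Fact 1(b), raise it to intensity $\sigma^2\hat p_1/((1+\epsilon/2)n)$. Split the result by Fact 1(c) with $\eta=\epsilon/4$. From the noisier part, compute the estimate $F_0\in\mathcal F_s$ of Fact 3, with density $f_0$ and inverse $g_0$. Raise the other part to intensity $\sigma^2f_0/n$ and call it $Y$. With $I_i=((i-1)/n,i/n]$, output
$$\tilde Y_i=n\int_{I_i}g_0-n\Big(Y\big(1_{g_0(I_i)}\big)-\int_{g_0(I_i)}F_0\Big),\qquad i=1,\dots,n .$$

## 4 Main Results

### 4.1 Theorem Statements

**Theorem 1.** *Let $s>3/2$. There are masks $\mathcal D_n$ with at most $(1+o(1))\,n\log n/s$ entries such that $\delta_n(\mathcal D_n)\to0$.*

The proof is in Appendix A. For the converse, let $T_n[a,b]$ be the expected number of measurements that a design spends on columns whose final height lies in $[n^a,n^b]$. The expectation is taken under $F=\mathrm{id}$ and Gaussian noise of variance $\sigma^2$.

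**Theorem 2.** *Let $s\ge1$, and let $\mathcal D_n$ be any designs with budgets $T_n$ and $\delta_n^\circ(\mathcal D_n)\to0$. Then*
$$T_n\ge(1-o(1))\,\frac{n\log n}s .$$
*More precisely, for all fixed $0\le a<b\le1/s$,*
$$T_n[a,b]\ge(b-a-o(1))\,n\log n-o(T_n). \tag{2}$$

The proof is in Appendix B. Together the two theorems answer Question 1. The hyperbola spends $(b-a+o(1))\,n\log n$ measurements on heights in $[n^a,n^b]$. By (2), every design with the optimal budget has this profile.

### 4.2 Implications

#### 4.2.1 On Deconvolution

**Corollary 1.** *Let $s>3/2$. For every decision problem about $F$ with loss in $[0,1]$, and every procedure based on the regression sample, there is a procedure based on the mask of Theorem 1 whose risk differs by $o(1)$. The $o(1)$ is uniform over the problem, the procedure, $F\in\mathcal F_s$ and $\nu\in\mathcal N$.*

*Proof.* Apply the procedure to the simulated sample. ∎

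Thus regression confidence bands keep their coverage, tests keep their level and power, and estimators keep their limit laws. For example, let $\hat g$ be the isotonic least squares fit to the simulated sample. At each $u\in(0,1)$, Brunk's theorem [19] gives
$$n^{1/3}\big(\hat g(u)-g(u)\big)\Rightarrow\big(4\sigma^2g'(u)\big)^{1/3}\operatorname*{argmin}_t\{W(t)+t^2\},$$
where $W$ is a two-sided Brownian motion.

#### 4.2.2 On Equal Replication

Unequal heights are essential. The following is proved in Appendix B.3.

**Proposition 1.** *Let $s\ge1$. If $\mathcal D_n$ uses at most $n_c$ columns, each of height at most $m_c$, and $\delta^\circ_n(\mathcal D_n)\to0$, then $m_cn_c\ge n^{1+1/s-o(1)}$.*

## 5 Further Results on Rough Latent Functions

### 5.1 Lower Bound for Simulation

**Theorem 3.** *Let $1\le s<3/2$ and $\alpha<\frac12+\frac3{4s}$. Any designs with budgets $T_n\le n^\alpha$ satisfy $\delta_n^\circ(\mathcal D_n)\to1$.*

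The exponent $\frac12+\frac3{4s}$ exceeds $1$ exactly when $s<3/2$. Hence the threshold in Theorem 1 cannot be lowered. The proof is in Appendix C.

### 5.2 Upper Bound for Estimation

For a nonempty $\mathcal F\subset\mathcal F_1$, let $\mathrm{Risk}_{\rm reg}(n,\mathcal F)$ be the minimax value of $\mathbb E\|\hat F-F\|^2$ over $\mathcal F$ for the regression sample. Let $\mathrm{Risk}_{\rm hyp}(n,\mathcal F)$ be the minimax value over $\mathcal F\times\mathcal N$ for the mask $\Omega_n$.

**Theorem 4 (Answer to Question 2).** *There is an integer $C=C(L,\sigma,K)$ such that, for every $n$ and every nonempty $\mathcal F\subset\mathcal F_1$,*
$$\mathrm{Risk}_{\rm hyp}(Cn,\mathcal F)\le C\big(\mathrm{Risk}_{\rm reg}(n,\mathcal F)+1/n\big).$$

The class needs no convexity or additional smoothness, and one mask serves all classes. The proof is in Appendix D.

For $\mathcal F=\mathcal F_1$, the regression risk is $O(n^{-2/3})$. A hyperbolic mask with $T$ entries therefore has risk $O((\log T/T)^{2/3})$. This is the form of the rate conjectured in [1], with every replicate counted. We do not claim that the logarithm is necessary for this particular class and loss.

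## 6 Discussion

### 6.1 Summary of the Results

With suitable replication, deconvolution under unknown noise can stand in for isotonic regression in every decision problem. For $s>3/2$ the cost is a factor $(\log n)/s$ in the number of measurements, and this factor cannot be improved.

### 6.2 Interpretation of the Results

A measurement with a known covariate is informative at all scales simultaneously. A blind measurement is informative at one scale, set by the height of its column. The factor $(\log n)/s$ counts the relevant scales. Learning the noise law costs only $o(n\log n)$ measurements, so it does not affect the constant.

### 6.3 Limitations

We assume identical rows and a known support, and the statistician chooses the mask. We do not address the conjecture of [1] for Bernoulli masks with distinct rows. The case $s=3/2$, and the exact exponent for $s<3/2$, are not settled here.

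## Appendix A. Proof of Theorem 1

Fix $\epsilon$. All asymptotic statements are uniform over $F\in\mathcal F_s$ and $\nu\in\mathcal N$.

### A.1 Size of the Mask

We have $1+1/\lambda\le m_{k+1}/m_k\le1+2/\lambda$ and $m_{k_*+1}=O(\lambda^5n^{1/s})$. Hence $k_*=O(\lambda\log n)$, and for large $n$,
$$n_k\ge n/(2\lambda m_k)\ge n^{1/3}\qquad(1\le k\le k_*). \tag{3}$$
The number of entries in the main blocks is at most
$$n'\sum_k\Big(1-\frac{m_k}{m_{k+1}}\Big)+\sum_km_k\le n'\log m_{k_*+1}+\lambda m_{k_*+1}=(1+\epsilon+o(1))\frac{n\log n}s .$$
The auxiliary blocks have $O(n\log n/\lambda+\lambda^4n)=o(n\log n)$ entries. It therefore suffices to show that the error of Algorithm 1 tends to zero for each fixed $\epsilon$. We may then let $\epsilon\to0$ slowly.

### A.2 Support Lemma for the Noise Estimate

With probability $1-o(1)$, $\hat v$ is within $n^{-1/4}$ of the noise variance. Condition on such a variance block. The modified noise is i.i.d. and symmetric, with variance $\sigma^2+o(1)$ and bounded fourth moment. Let $\phi$ be its characteristic function, and put
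$$\phi_{kl}=\phi(\omega_l/m_k)^{m_k},\qquad M_l=\sum_{k=1}^{k_*}w_k\omega_l^2\gamma_{kl}\phi_{kl},\qquad \mathbf a_l=\big(\sqrt{w_k}\,\omega_l\gamma_{kl}\big)_{k=1}^{k_*}.$$

**Lemma 1.** *Uniformly in $\lambda\le l\le2D$, we have $|\mathbf a_l|\to1$, $M_l\to1$ and $\mathbb E(\hat M_l-M_l)^2\le C/n_0$. Uniformly in $\lambda\le l<2D$, we have $|\mathbf a_{l+1}-\mathbf a_l|\to0$. Moreover, $\max_l|\hat M_l-1|\to0$ in probability, and*
$$\sum_{l=\lambda}^{2D}H_l^2\Big(\frac{M_l}{\hat M_l}-1\Big)^2+\sum_{l\le2\lambda}(\check H_l-H_l)^2=O_P(1/n_0). \tag{4}$$

*Proof.* Put $z_k=\sigma^2\omega_l^2/m_k$, so that $\gamma_{kl}=e^{-z_k/2}$. By (3), $w_k\omega_l^2=(1+o(1))(z_k-z_{k+1})$. For $l$ in the stated range, $z_1\ge c\lambda$, $z_{k_*+1}\le C/\lambda$ and $z_k/z_{k+1}\le1+2/\lambda$. Dominated convergence of Riemann sums gives, for fixed $p\ge0$ and $u>0$,
$$\sum_kw_k\omega_l^2z_k^pe^{-uz_k}\to\int_0^\infty z^pe^{-uz}\,dz \tag{5}$$
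uniformly in $l$. The case $p=0$, $u=1$ shows that $|\mathbf a_l|\to1$. Since $\gamma_{kl}\ge\gamma_{k,l+1}$,
$$\langle\mathbf a_l,\mathbf a_{l+1}\rangle\ge\frac l{l+1}|\mathbf a_{l+1}|^2\to1 .$$
Hence $|\mathbf a_{l+1}-\mathbf a_l|\to0$.

Taylor expansion gives $|\phi(t)-e^{-\sigma^2t^2/2}|\le o(1)t^2+Ct^4$ for all $t$. We also have $|x^m-y^m|\le m|x-y|$ for $x,y\in[-1,1]$. Therefore
$$|\phi_{kl}-\gamma_{kl}|\le o(1)z_k+Cz_k^2/m_k=o(1)(z_k+z_k^2).$$
By (5), $M_l=|\mathbf a_l|^2+o(1)\to1$.

Next, $\hat\Phi(t)$ is unbiased for $\phi(t)^2$. Its variance is at most $Ct^4/n_0$, because $0\le1-\cos x\le x^2/2$. Thus, for all $k\ge0$ and $l\geq1$,
$$\big(\mathbb E|\hat\phi_{kl}-\phi_{kl}|^2\big)^{1/2}\le Cz_k/\sqrt{n_0}. \tag{6}$$
Minkowski's inequality and (5) give $\mathbb E(\hat M_l-M_l)^2\le C/n_0$. Since $D=o(n_0)$, a union bound gives $\max_l|\hat M_l-1|\to0$ in probability. As $\sum_lH_l^2\le1$, the first sum in (4) is $O_P(1/n_0)$.

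For $l\le2\lambda$ we have $z_0\le C/\lambda$, so $\phi_{0l}\to1$. By (6), all these $\hat\phi_{0l}$ exceed $1/2$ with probability $1-o(1)$. By (1) and symmetry, the average in the definition of $\check H_l$ has mean $\omega_l\phi_{0l}H_l$. Its variance is at most $2/n_0$. The second sum in (4) is therefore
$$O_P\Big(n_0^{-1}\sum_l\big(\omega_l^{-2}+H_l^2\big)\Big)=O_P(1/n_0).\qquad∎$$

### A.3 Support Lemma for the Main Blocks

Let $\tilde f$ be the even, $2$-periodic extension of $f$. Let $\bar N_k$ be an average of $m_k$ noise variables. Since $\bar N_k$ is symmetric, a folded column mean in block $k$ has density
$$p_k(x)=\mathbb E\tilde f(x-\bar N_k),\qquad x\in[0,1].$$
Consequently $1/L\le p_k\le L$, and $p_k$ is $\beta$-Hölder with constant $L$. Also,
$$\|p_k-f\|_\infty\le C\lambda^{-\beta/2},\qquad\langle p_k,c_l\rangle=\omega_l\phi_{kl}H_l. \tag{7}$$

**Lemma 2.** *With probability $1-o(1)$ over the auxiliary blocks, the following hold. First, $\max_k\|\hat p_k/f-1\|_\infty=o(1)$. Second, the conditional law of $(V_k)_k$ is within $o(1)$ of $\bigotimes_k\mathsf G(p_k,\hat p_k/n_k)$ in total variation.*

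*Proof.* Apply Bernstein's inequality to the bin counts and use the Hölder bound for the bias. With probability $1-o(1)$, simultaneously for all $k$,
$$\|\hat p_k-p_k\|_\infty\le C\sqrt{\lambda\log n}\;n_k^{-\beta/(2\beta+1)} .$$
Together with (3) and (7), this proves the first claim.

By Fact 2 and (3), we may replace the $G_k$ by independent observations with laws $\mathsf G(2\sqrt{p_k},1/n_k)$. The cost in total variation is $O(k_*n^{-c})=o(1)$. Then $V_k$ has intensity $\hat p_k/n_k$ and mean
$$2\sqrt{p_k\hat p_k}-\hat p_k=p_k-\big(\sqrt{p_k}-\sqrt{\hat p_k}\big)^2 .$$
By Fact 1(a), the squared cost of replacing all these means by $p_k$ is at most
$$C\sum_kn_k\|\hat p_k-p_k\|_\infty^4\le C(\lambda\log n)^2\sum_kn_k^{(1-2\beta)/(2\beta+1)} .$$
This tends to zero by (3), because $\beta>1/2$. ∎

### A.4 Support Lemmas to Control the Bias and the Covariance

**Lemma 3.** *For large $n$, $A$ is well defined, $\|A-\Pi\|_{\rm op}\to0$, and $\|APH-H\|=o(n^{-1/2})$.*

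*Proof.* Let $v\in\mathcal V$, extended to an odd $2$-periodic function. For $0<t\le1/J$,
$$\|v(\cdot+t)-v\|^2\le CJt\|v\|^2 ,$$
with norms taken over a period. Indeed, on each interval $I$ of the partition, $\|v'\|_{L^2(I)}\le CJ\|v\|_{L^2(I)}$ and $\|v\|_{L^\infty(I)}^2\le CJ\|v\|^2_{L^2(I)}$. The first bound handles points whose shift stays in $I$. The second handles the remaining set, which has length $t$.

Average over $t\in[0,1/D]$ and apply Parseval's identity. For $l>D$, the average of $1-\cos\omega_lt$ is at least $1-1/\pi$. Hence
$$\|v-Pv\|^2\le\sum_{l>D}\langle v,e_l\rangle^2\le C\|v\|^2/\lambda .$$
This proves the first two claims. Finally, $AP\Pi=\Pi$, so
$$\|APH-H\|\le C\|H-\Pi H\|\le CJ^{-s}=o(n^{-1/2}).\qquad∎$$

The next lemma yields the exact constant for a nonconstant density, although the weights were designed for the uniform one.

**Lemma 4.** *Let $\mathbf b_0=0,\mathbf b_1,\mathbf b_2,\dots\in\mathbb R^{k_*}$ satisfy $\sup_l|\mathbf b_l|\le1+o(1)$ and $\sup_l|\mathbf b_{l+1}-\mathbf b_l|=o(1)$. Define the vector-valued function $B\psi=\sum_l\langle\psi,e_l\rangle\mathbf b_lc_l$. Then, uniformly in $\psi\in L^2[0,1]$,*
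$$\|\sqrt f\,B\psi\|\le(1+o(1))\|\sqrt f\,\psi\| .$$

*Proof.* Extend $\psi$ to an odd function on $\mathbb R/2\mathbb Z$. In the basis $e^{\mathrm i\pi lx}$, $l\in\mathbb Z$, the operator $B$ is the Fourier multiplier with symbol $\mathrm i\operatorname{sgn}(l)\mathbf b_{|l|}$. Its norm is at most $1+o(1)$. Its commutator with multiplication by $e^{\mathrm i\pi qx}$ has norm at most $|q|\sup_l|\mathbf b_{l+1}-\mathbf b_l|$.

The functions $\tilde f^{1/2}$ are uniformly bounded and equicontinuous. For any $\eta>0$, they are therefore uniformly within $\eta$ of their Fejér means of some fixed degree. It follows that the commutator of $B$ with multiplication by $\tilde f^{1/2}$ has norm at most $C\eta+o(1)$. As $\eta$ is arbitrary, this norm is $o(1)$. Thus
$$\|\tilde f^{1/2}B\psi\|\le\|B(\tilde f^{1/2}\psi)\|+o(1)\|\psi\|\le(1+o(1))\|\tilde f^{1/2}\psi\| ,$$
where we used $f\ge1/L$. ∎

### A.5 Completing the Proof of Theorem 1

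Condition on auxiliary blocks for which the conclusions of Lemmas 1 and 2 hold and the left side of (4) is $o(1/n)$. Since $n_0=\lambda n$, this event has probability $1-o(1)$. By Lemma 2, we may treat the $V_k$ as independent with laws $\mathsf G(p_k,\hat p_k/n_k)$. Then $\hat F$ is Gaussian, and its covariance is the one computed in Step 4.

*The mean.* By (7), $\mathbb EU_l=H_lM_l/\hat M_l$. So (4) gives $\|\mathbb E\tilde H-PH\|=o(n^{-1/2})$. Lemma 3 then gives
$$\|\mathbb E\hat F-F\|=o(n^{-1/2}). \tag{8}$$

*The covariance.* Take $\mathbf b_l=\chi_l\mathbf a_l/\hat M_l$, with $\mathbf b_l=0$ when $\chi_l=0$. Lemma 4 applies, by Lemma 1 and because $|\chi_{l+1}-\chi_l|\le1/\lambda$. Since $w_k^2/n_k=\sigma^2w_k/n'$,
$$\operatorname{Var}\langle\tilde H,\psi\rangle=\frac{\sigma^2}{n'}\sum_k\int\hat p_k\,(B\psi)_k^2\le(1+o(1))\frac{\sigma^2}{n'}\int f\psi^2 .$$
The projection $\Pi$ acts separately on intervals where $f$ is constant up to a factor $1+o(1)$. Hence $\|\sqrt f\,\Pi\psi\|\le(1+o(1))\|\sqrt f\psi\|$. By Lemma 3, the same holds with $A^*$ in place of $\Pi$. For large $n$ and all $\psi$, we conclude that
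$$\operatorname{Var}\langle\hat F,\psi\rangle\le\frac{\sigma^2}{(1+\epsilon/2)n}\int\hat p_1\psi^2 .$$

The first addition of noise in Step 4 is therefore possible. By (8) and Fact 1(a), we may take the mean of the result to be exactly $F$.

*The inversion.* Put $h=(\log n/n)^{1/(2s+1)}$ and $\Delta=F-F_0$. By Fact 3, with probability $1-o(1)$,
$$\|\Delta\|_\infty\le Ch^s,\qquad\|\Delta'\|_\infty\le Ch^{s-1}.$$
Condition on such an $F_0$. The other part of the split is independent of $F_0$. For large $n$, its intensity is
$$\frac{(1+\epsilon/4)\,\sigma^2\hat p_1}{(1+\epsilon/2)\,n}\le\frac{\sigma^2f_0}n .$$
Thus $Y$ has law $\mathsf G(F,\sigma^2f_0/n)$. Since $\int_{g_0(I_i)}f_0=1/n$, the outputs $\tilde Y_i$ are independent Gaussians of variance $\sigma^2$. A change of variables gives
$$\mathbb E\tilde Y_i=n\int_{I_i}\Big(g_0(u)-\frac{\Delta(g_0(u))}{f_0(g_0(u))}\Big)du .$$

Fix $u$ and write $x=g_0(u)$. Then $\Delta(x)=F(x)-F(g(u))=f(x')(x-g(u))$ for some $x'$ with $|x'-x|\le Ch^s$. Therefore
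$$\Big|x-\frac{\Delta(x)}{f_0(x)}-g(u)\Big|=|\Delta(x)|\,\Big|\frac1{f(x')}-\frac1{f_0(x)}\Big|\le Ch^s\big(h^{s-1}+h^{s\beta}\big).$$
Since $s>3/2$, both $2s-1$ and $s+s\beta$ exceed $s+1/2$. The right side is thus $o(n^{-1/2})$. As $g$ is Lipschitz, it follows that $\sum_i(\mathbb E\tilde Y_i-g(i/n))^2\to0$. The output is within $o(1)$ of $R_{n,F}$ in total variation. ∎

## Appendix B. Proof of Theorem 2

In Appendices B and C, the noise is Gaussian with variance $\sigma^2$. Let $Q_F$ be the law of the transcript of the design, and write $Q_0=Q_{\rm id}$. Let $\varphi_h$ be the centered Gaussian density of variance $h^2$. For a column of final height $m\ge1$ and mean $y$, put $h=\sigma/\sqrt m$ and
$$q(x)=\varphi_h(x-y)\Big/\int_0^1\varphi_h(z-y)\,dz,\qquad x\in[0,1].$$
The factors describing the choices of the design do not depend on $F$, so they cancel in likelihood ratios. Hence, even for a sequential design,
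$$\frac{dQ_F}{dQ_0}=\prod_j(1+u_j),\qquad u_j=\int_0^1(f-1)\,q_j, \tag{9}$$
where the product is over the sampled columns.

### B.1 Helper Lemmas

Fix $\eta\in(0,1/4]$ and a nonzero smooth function $\kappa:\mathbb R\to[0,1]$ supported in $[\eta,1-\eta]$. Constants may depend on them.

**Lemma 5.** *Uniformly in $y\in\mathbb R$ and $0<h\le\sigma$, and for each integer $p\ge0$,*
$$\sup_{[\eta,1-\eta]}|q^{(p)}|\le C_ph^{-p-1},\qquad\big\|\kappa q'-\kappa(y)\varphi_h'(\cdot-y)\big\|_{L^2(\mathbb R)}\le Ch^{-1/2}.$$

*Proof.* Suppose first that $y\in[\eta/2,1-\eta/2]$. The reciprocal of the normalizing integral lies in $[1,1+Ch]$, which gives the first bound. The function in the second bound is at most $C(h+|x-y|)\,|\varphi_h'(x-y)|$ in absolute value, and this has norm $Ch^{-1/2}$.

Otherwise, by symmetry, assume $y<\eta/2$. The normalizing integral is at least $\frac\eta4\varphi_h(\frac{3\eta}4-y)$. For $x\ge\eta$, put $z=(x-y)/h^2\ge c/h$. Then
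$$|\varphi_h^{(p)}(x-y)|\le C_pz^p\varphi_h(x-y),\qquad(x-y)^2-\Big(\frac{3\eta}4-y\Big)^2\ge\frac\eta4(x-y).$$
Hence $|q^{(p)}(x)|\le C_pz^pe^{-\eta z/8}\le C_p'$. Both bounds follow, since $\kappa(y)=0$ and $h\le\sigma$. ∎

**Lemma 6.** *Suppose that $\delta_n^\circ(\mathcal D_n)\to0$, that $F_n\in\mathcal F_s$, and that $\mathrm{KL}(R_{n,\rm id}\|R_{n,F_n})\to d<\infty$. Then $\liminf\mathrm{KL}(Q_0\|Q_{F_n})\ge d$.*

*Proof.* Let $\ell$ be $\log(dR_{n,\rm id}/dR_{n,F_n})$ clipped to $[-t,t]$. Let $S$ be a simulator with error $o(1)$. By data processing and the Donsker–Varadhan inequality,
$$\mathrm{KL}(Q_0\|Q_{F_n})\ge\mathbb E_{Q_0}\ell(S)-\log\mathbb E_{Q_{F_n}}e^{\ell(S)} .$$
For fixed $t$, replacing the two simulated laws by the regression laws changes the right side by $o(1)$. Under the regression laws, the unclipped log-likelihood ratio converges to Gaussians with means $\pm d$ and variance $2d$. Letting $n\to\infty$ and then $t\to\infty$, the right side tends to $d$. ∎

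### B.2 Completing the Proof of Theorem 2

Put $\omega_-=n^{a/2}\log n$ and $\omega_+=n^{b/2}/\log n$. For $\omega\in[\omega_-,\omega_+]$ and $\vartheta\in[0,2\pi]$, define
$$F_{\omega,\vartheta}(x)=x+n^{-1/2}\kappa(x)\cos(\omega x+\vartheta).$$
The perturbation has $C^s$ norm $O(n^{-1/2}\omega_+^s)=o(1)$. So $F_{\omega,\vartheta}\in\mathcal F_s$ for large $n$, and its density tends uniformly to $1$.

*Each frequency needs information.* Let $g$ be the inverse of $F=F_{\omega,\vartheta}$. The function $(g(u)-u)^2$ has Lipschitz constant $o(1)$. Hence, uniformly in $\omega$ and $\vartheta$,
$$\sum_i\big(g(i/n)-i/n\big)^2=n\int_0^1(F(x)-x)^2f(x)\,dx+o(1)\to\tfrac12\|\kappa\|^2 .$$
By Lemma 6,
$$\inf_{\omega,\vartheta}\mathrm{KL}(Q_0\|Q_{F_{\omega,\vartheta}})\ge\frac{\|\kappa\|^2}{4\sigma^2}-o(1). \tag{10}$$

*Each measurement supplies a limited total.* In (9), we have $|u_j|=o(1)$ uniformly. Integration by parts gives
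$$u_j=-n^{-1/2}\int\kappa(x)q_j'(x)\cos(\omega x+\vartheta)\,dx. \tag{11}$$
Use $-\log(1+u_j)\le-u_j+(\frac12+o(1))u_j^2$ and average over $\vartheta$. The linear terms vanish, because $Q_0$ does not depend on $\vartheta$. With $\widehat\psi(\omega)=\int\psi(x)e^{\mathrm i\omega x}dx$, we obtain
$$\operatorname*{avg}_\vartheta\mathrm{KL}(Q_0\|Q_{F_{\omega,\vartheta}})\le\frac{1+o(1)}{4n}\,\mathbb E_{Q_0}\sum_j\big|\widehat{\kappa q_j'}(\omega)\big|^2. \tag{12}$$

The Fourier transform of $\varphi_h'$ has modulus $\omega e^{-h^2\omega^2/2}$. By Plancherel's identity, the transform of the remainder in Lemma 5 has squared norm at most $C/(h\omega_-)=o(h^{-2})$ in $L^2([\omega_-,\omega_+],d\omega/\omega)$. So, for a column of height $m$,
$$\int_{\omega_-}^{\omega_+}\big|\widehat{\kappa q'}(\omega)\big|^2\frac{d\omega}\omega\le\frac m{2\sigma^2}\Big(e^{-\sigma^2\omega_-^2/m}-e^{-\sigma^2\omega_+^2/m}+o(1)\Big). \tag{13}$$
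This holds uniformly in $m$ and in the observed mean $y$, which is why adaptivity cannot help. The bracket is at most $1+o(1)$, and it is $o(1)$ when $m\notin[n^a,n^b]$.

Integrate (12) against $d\omega/\omega$ and apply (10) and (13). Since $\log(\omega_+/\omega_-)=(\frac{b-a}2-o(1))\log n$,
$$\big(\|\kappa\|^2-o(1)\big)\frac{(b-a)\log n}{8\sigma^2}\le\frac{T_n[a,b]+o(T_n)}{8\sigma^2n}.$$
We can choose $\|\kappa\|$ arbitrarily close to $1$, which proves (2). Taking $a=0$ and $b=1/s$ gives the bound on $T_n$. ∎

### B.3 Proof of Proposition 1

We may assume $n_c\le n^2$. First take $F=\mathrm{id}\pm n^{-1/2}\kappa$. The regression divergence tends to $\|\kappa\|^2/(2\sigma^2)$. By (9), the average of $\mathrm{KL}(Q_0\|Q_F)$ over the two signs is at most $Cn_c/n$. Lemma 6 gives $n_c\ge cn$.

Next take $F_{\omega,0}$ with $\omega=n^{1/(2s)}/\log n$. Integrating (11) by parts $p$ times and using Lemma 5, we get $|u_j|\le C_p\omega^{-p}m_c^{(p+2)/2}$. Suppose that $m_c\le n^{1/s-\epsilon}$ along a subsequence, for some $\epsilon>0$. For a large fixed $p$, this bound is eventually below $n^{-3}$. Then $\mathrm{KL}(Q_0\|Q_{F_{\omega,0}})\to0$, contradicting (10). ∎

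## Appendix C. Proof of Theorem 3

Choose $\epsilon>0$ with $\alpha+\epsilon<\frac12+\frac3{4s}$, and an integer $p\ge10/\epsilon$. Put $d=\lceil(n/\log n)^{1/(2s)}\rceil$. Divide $[1/4,3/4]$ into $d$ equal cells with left endpoints $x_l$. Fix a nonzero $\Psi\in C_c^\infty(0,1)$. For $\zeta\in\{\pm1\}^d$, let
$$F_\zeta(x)=x+c_0d^{-s}\sum_{l=1}^d\zeta_l\,\Psi^{(p)}\big(2d(x-x_l)\big).$$
For a small constant $c_0$, we have $F_\zeta\in\mathcal F_s$ and $|f_\zeta-1|\le\frac12d^{1-s}$. Draw $\zeta$ uniformly. We compare how well the two experiments can guess it, as measured by $\Sigma=\sum_l\zeta_l\hat\zeta_l$ with $\hat\zeta\in\{\pm1\}^d$.

*Regression.* Each $F_\zeta$ maps every cell onto itself, so its inverse on cell $l$ depends only on $\zeta_l$. The two possible inverses lie on opposite sides of the identity. On a subinterval occupying a fixed fraction of the cell, they differ by at least $cd^{-s}$. The two mean vectors on that cell are therefore at distance at least
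$$c\sqrt{nd^{-2s-1}}\ge c'\sqrt{(\log n)/d}.$$
Use the likelihood ratio test in each cell. Given $\zeta$, the products $\zeta_l\hat\zeta_l$ are independent, with means at least $c\sqrt{(\log n)/d}$. By Chebyshev's inequality, there is $c_1>0$ such that
$$\mathbb P\big(\Sigma\ge c_1\sqrt{d\log n}\big)\to1. \tag{14}$$

*Blind measurements.* Call a column *tall* if its final height exceeds $m_*=d^2n^{-\epsilon}$, and *short* otherwise. There are at most $T_n/m_*$ tall columns. After sampling ends, reveal $X_j$ for each of them. As in (9), the posterior of $\zeta$ is proportional to
$$\prod_{j\text{ tall}}f_\zeta(X_j)\prod_{j\text{ short}}(1+u_j). \tag{15}$$
For a short column, integrate by parts $p+1$ times and apply Lemma 5 with $\eta=1/4$. This gives
$$|u_j|\le Cd^{-p}m_*^{(p+2)/2}\le Cd^2n^{-\epsilon p/2}\le Cn^{-4}.$$
Since $T_n\le n^{5/4}$, the second product in (15) is $1+o(1)$, uniformly in $\zeta$ and in the data. The posterior is thus within $o(1)$ of the law defined by the first product.

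Under that law, the signs are independent. Each tall column changes the log-odds of at most one sign, by at most $Cd^{1-s}$. The absolute mean of a sign is at most its absolute log-odds. So, for any guess $\hat\zeta$, the statistic $\Sigma$ has variance at most $d$ and mean at most
$$Cd^{1-s}T_n/m_*\le Cn^{\alpha+\epsilon}d^{-1-s}=o(\sqrt d).$$
Hence the event in (14) has probability $o(1)$ for every guess based on the blind data.

This includes the guess obtained by applying the cellwise tests to any simulated sample. Comparing with (14), the total variation error of every simulator, averaged over $\zeta$, tends to $1$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Helper Lemma

**Lemma 7.** *There is $C_0\ge1$ with the following property. For each $\psi\in L^2[0,1]$ with $\|\psi\|=1$ and each integer $1\le t\le n$, there is a statistic $\Lambda_t(\psi)$ of the entries in $\Omega_n$ such that, for all $F\in\mathcal F_1$ and $\nu\in\mathcal N$,*
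$$\mathbb P\Big(|\Lambda_t(\psi)-\langle F,\psi\rangle|>C_0\sqrt{t/n}\Big)\le e^{-t}.$$

*Proof.* Extend $\psi$ by zero and put $\Psi(y)=\int_y^\infty\psi$. Then $\mathbb E\Psi(X)=\langle F,\psi\rangle$ and $|\Psi|\le1$.

Let $k_n=\lfloor\log_2n\rfloor$. For $0\le k\le k_n$, assign to level $k$ the columns $j$ with $2^{k_n-k-1}<j\le2^{k_n-k}$. There are at least $n2^{-k}/4$ of them, each of height at least $2^k$. At level $0$, average $\Psi(Z(1,j))$. At level $k\ge1$, average the antithetic differences
$$\Delta_k=\Psi\Big(\frac{\bar Z'+\bar Z''}2\Big)-\frac{\Psi(\bar Z')+\Psi(\bar Z'')}2,$$
where $\bar Z'$ and $\bar Z''$ are the means of the two halves of the first $2^k$ entries. Let $\Lambda$ be the sum of these independent averages.

The expectations telescope to $\mathbb E\Psi(X+\bar N)$, where $\bar N$ averages $2^{k_n}$ noise variables. Since $f\le L$ and $\|\Psi(\cdot+z)-\Psi\|\le|z|$, the squared bias is at most $L\,\mathbb E\bar N^2\le C/n$.

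Put $\xi=(\bar Z'-\bar Z'')/2$, so that $\mathbb E\xi^4\le C4^{-k}$. Condition on the noise, use $f\le L$, and apply Plancherel's identity:
$$\mathbb E\Delta_k^2\le C\int\frac{|\widehat\psi(\omega)|^2}{\omega^2}\,\mathbb E(1-\cos\omega\xi)^2\,d\omega\le C\int\frac{|\widehat\psi(\omega)|^2}{\omega^2}\min(1,\omega^44^{-k})\,d\omega .$$
Since $\sum_k2^k\min(1,\omega^44^{-k})\le4\omega^2$, we get $\mathbb E(\Lambda-\langle F,\psi\rangle)^2\le C/n$.

Finally, each residue class of columns modulo $t$ contains a copy of $\Omega_{\lfloor n/t\rfloor}$. Let $\Lambda_t(\psi)$ be a median of the $t$ resulting independent copies of $\Lambda$. For large $C_0$, each copy errs by more than $C_0\sqrt{t/n}$ with probability at most $e^{-2}/4$. The median does so with probability at most $2^t(e^{-2}/4)^{t/2}=e^{-t}$. ∎

### D.2 Completing the Proof of Theorem 4

We use the local entropy method of Le Cam [20], with a selection rule in the style of Yatracos [21].

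*Regression risk controls local entropy.* Put $\epsilon_*^2=16\,\mathrm{Risk}_{\rm reg}(n,\mathcal F)+1/n$. Let $\mathcal M(\epsilon)$ be the largest size of an $\epsilon$-separated subset of $\mathcal F$ contained in an $L^2$ ball of radius $21\epsilon$.

For $F_1,F_2\in\mathcal F_1$ with inverses $g_1,g_2$, we have $|g_1(u)-g_2(u)|\le L|(F_1-F_2)(g_1(u))|$. Since the inverses are Lipschitz and $f_1\le L$,
$$\mathrm{KL}(R_{n,F_1}\|R_{n,F_2})\le Cn\|F_1-F_2\|^2+C/n .$$
If $\epsilon\ge\epsilon_*$, some regression estimator has risk at most $\epsilon^2/8$. It identifies each member of an $\epsilon$-separated set with probability at least $1/2$. Fano's inequality therefore gives
$$\log\mathcal M(\epsilon)\le C_1n\epsilon^2\qquad(\epsilon\ge\epsilon_*). \tag{16}$$

*The estimator.* Put $\epsilon_i=2^{-i}$ and fix a maximal $\epsilon_i$-separated set $\mathcal P_i\subset\mathcal F$ for each $i$. Use the mask $\Omega_{Cn}$ and put $t_i=\lfloor Cn\epsilon_i^2/C_0^2\rfloor$. For distinct $G,G'$, write $\psi_{GG'}=(G-G')/\|G-G'\|$.

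Start from any $\hat F_0\in\mathcal F$. For $i=1,2,\dots$, as long as $\epsilon_i\ge\epsilon_*$, let the candidates be the points of $\mathcal P_i$ within $11\epsilon_i$ of $\hat F_{i-1}$. Let $\hat F_i$ be a candidate $G$ that minimizes the score
$$\max_{G'\ne G}\big|\Lambda_{t_i}(\psi_{GG'})-\langle G,\psi_{GG'}\rangle\big|,$$
where $G'$ ranges over the candidates and an empty maximum is zero. If there are no candidates, keep $\hat F_{i-1}$. Output the last iterate.

*The risk.* Call stage $i$ *good* if $\Lambda_{t_i}(\psi_{GG'})$ errs by at most $\epsilon_i$ for all distinct $G,G'\in\mathcal P_i$ within $21\epsilon_i$ of the true $F$. This set of pairs is deterministic. By Lemma 7 and (16), if $C$ is large enough, stage $i$ is bad with probability at most
$$\mathcal M(\epsilon_i)^2e^{-t_i}\le e^{-n\epsilon_i^2}.$$

Suppose that $\|\hat F_{i-1}-F\|\le10\epsilon_i$, which holds for $i=1$, and that stage $i$ is good. Some $F^*\in\mathcal P_i$ is within $\epsilon_i$ of $F$. It is a candidate, and every candidate is within $21\epsilon_i$ of $F$. The score of $F^*$ is at most $2\epsilon_i$, so the same is true of $\hat F_i$.

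If $\hat F_i\ne F^*$, then with $\psi=\psi_{\hat F_iF^*}$,
$$\|\hat F_i-F^*\|\le|\langle\hat F_i,\psi\rangle-\Lambda_{t_i}(\psi)|+|\Lambda_{t_i}(\psi)-\langle F,\psi\rangle|+\|F-F^*\|\le4\epsilon_i .$$
In either case $\|\hat F_i-F\|\le5\epsilon_i=10\epsilon_{i+1}$, so the induction continues.

If all stages are good, the final error is at most $10\epsilon_*$. If the first bad stage is $i$, the final error is at most $10\epsilon_i+11\sum_{j\ge i}\epsilon_j=32\epsilon_i$. The risk is therefore at most
$$100\epsilon_*^2+32^2\sum_i\epsilon_i^2e^{-n\epsilon_i^2}\le100\epsilon_*^2+C/n .\qquad∎$$

## Appendix E. Some Known Facts from the Literature

**Fact 1 (Gaussian observations).**

(a) The total variation distance between $\bigotimes_k\mathsf G(\mu_k,\tau_k)$ and $\bigotimes_k\mathsf G(\mu_k',\tau_k)$ is at most $\big(\sum_k\int(\mu_k-\mu_k')^2/\tau_k\big)^{1/2}$. This follows from Pinsker's inequality.

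(b) Suppose that a Gaussian observation has mean $\mu$ and a known covariance form bounded by $\psi\mapsto\int\tau\psi^2$. Adding an independent centered Gaussian process with the complementary covariance gives $\mathsf G(\mu,\tau)$.

(c) Let $Y\sim\mathsf G(\mu,\tau)$ and $Y'\sim\mathsf G(0,\tau)$ be independent. Then $Y+\sqrt\eta\,Y'$ and $Y-Y'/\sqrt\eta$ are independent, with laws $\mathsf G(\mu,(1+\eta)\tau)$ and $\mathsf G(\mu,(1+1/\eta)\tau)$.

**Fact 2 (Density estimation and white noise).** Let $1/2<\beta\le1$ and $L>1$. There are $c,C>0$ and, for each $n$, a randomized map with the following property. For every density $p$ on $[0,1]$ with $1/L\le p\le L$ and $|p(x)-p(y)|\le L|x-y|^\beta$, the map sends $n$ independent draws from $p$ to within $Cn^{-c}$ of $\mathsf G(2\sqrt p,1/n)$ in total variation.

Convergence to zero is due to Nussbaum [15], and an explicit construction is given in [16]. The polynomial rate follows from the bounds on the Le Cam distance in [17].

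**Fact 3 (Estimation in sup norm).** Let $s>1$ and $h=(\log n/n)^{1/(2s+1)}$. From $\mathsf G(F,\tau)$, with $F\in\mathcal F_s$ and $\tau\le C/n$, one can construct $F_0\in\mathcal F_s$ such that, with probability $1-o(1)$ uniformly in $F$,
$$\|F_0-F\|_\infty\le C'h^s,\qquad\|F_0'-F'\|_\infty\le C'h^{s-1}.$$

To see this, project onto piecewise polynomials of degree $r$ on $\lceil1/h\rceil$ equal intervals. The bias is $O(h^s)$. By a Gaussian union bound, the stochastic error is $O(\sqrt{\log n/(nh)})=O(h^s)$. Choose a member of $\mathcal F_s$ that is nearest to this estimate in sup norm, up to $h^s$. The bound on the derivative follows from the interpolation inequality
$$\|\Delta'\|_\infty\le C\big(h^{-1}\|\Delta\|_\infty+h^{s-1}\|\Delta\|_{C^s}\big).$$
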